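\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\hR}{\hat{\mathfrak{R}}}
\newcommand{\hT}{\hat{\mathfrak{T}}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}

\title{The Exact Cost of Truncation in Local Rademacher Complexity Bounds for Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
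\maketitle

\begin{abstract}
We prove a lower bound on the Local Rademacher Complexity (LRC) of an arbitrary symmetric convex hypothesis class. It is a converse to the truncation argument behind the LRC bounds for norm regularized Multi-Task Learning (MTL), in which one pays for the dimension of a subspace and for the global complexity of what remains. For every sample and radius, the best truncation bound exceeds the empirical LRC by a factor of at most $O(\sqrt{\log h/\log\log h})$, where $h$ is an effective dimension no larger than the total sample size. An $L_{2,1}$ group-norm class shows that this order is exact. The same factor, again exact, relates the fixed points that enter excess risk bounds.
\end{abstract}

\noindent{\bf Keywords:} Multi-Task Learning, Local Rademacher Complexity, Lower Bound, Bernoulli Process.

\section{Introduction}

Many applications supply a large number of related prediction problems and only a little data for each of them. Multi-Task Learning (MTL) fits the $T$ predictors together, from $n$ observations per task, and usually couples them by constraining a norm of their joint weight matrix. Group norms, Schatten norms and graph-based norms express different beliefs about what the tasks share. To compare such beliefs, one needs complexity estimates that are accurate for every norm.

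Fast learning rates are governed by the Local Rademacher Complexity (LRC) \cite{BBM,Kol}. Yousefi, Lei, Kloft, Mollaghasemi and Anagnostopoulos \cite{YLKMA} extended this theory to MTL and gave one LRC bound that covers all norm regularizers. They split each hypothesis into a \emph{head}, lying in the span of the first $h_t$ eigenfunctions of each task $t$, and a \emph{tail}. The head is controlled by the variance constraint alone and the tail by the norm constraint alone, which gives
\begin{equation}\label{eq:source}
\Rad(\F,r)\le\sqrt{\frac{r\sum_th_t}{nT}}+\text{global Rademacher complexity of the tails}.
\end{equation}
Their excess risk bounds for specific regularizers all start from \eqref{eq:source} or its empirical version.

There are two ways of improving those results within this argument. One can choose a better head, possibly one that mixes the tasks, and one can evaluate the tail more accurately. We ask how close to the LRC one gets when both are done optimally.

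\subsection{Our Contributions}

Let $\hR(\F,r)$ be the empirical LRC, and let $\hT(\F,r)$ be the empirical version of \eqref{eq:source} minimized over all head subspaces (Definition~\ref{def:T}). Put
\begin{equation}\label{eq:omega}
h:=\frac{nT\,\hR(\F,r)^2}{r},\qquad \lambda(h):=\log\log(e^e+h),\qquad\omega(h):=\sqrt{\frac{\log(e^e+h)}{\log\log(e^e+h)}}.
\end{equation}
The effective dimension $h$ never exceeds $nT$, and $\omega$ is increasing. Our main result is that, for every $H\ge2$,
\begin{equation}\label{eq:headline}
c\,\omega(H)\le\sup\frac{\hT(\F,r)}{\hR(\F,r)}\le C\,\omega(H).
\end{equation}
The supremum runs over all $n$ and $T$, all symmetric convex classes, all samples and all radii for which $0<h\le H$.

The right-hand inequality is the main work. It is a lower bound on the LRC of every norm regularized class, and it needs no eigenvalue decay, strong convexity or similarity between tasks. The left-hand inequality comes from the sparsity-inducing group norm, for which we compute $\hT$ exactly. We also prove \eqref{eq:headline} for the ratio of the two fixed points, and describe how the size of the head trades off against the complexity of the tail.

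\subsection{Organization}

Section~\ref{sec:comparison} states the comparison inequality on which the analysis rests. Section~\ref{sec:lower} derives the general lower bound, and Section~\ref{sec:example} gives the matching example. Section~\ref{sec:discussion} treats the distribution-dependent LRC and compares our results with \cite{YLKMA}. Deferred proofs are in the Appendices.

\subsection{Previous Related Works}

For the unit ball of a reproducing kernel Hilbert space, Mendelson \cite{Men} proved that eigenvalue truncation gives the LRC up to constants. Wei, Fang and Wainwright \cite{WFW} studied Gaussian widths of ellipsoids localized at other points. Kloft and Blanchard \cite{KB} applied truncation to $\ell_p$-norm multiple kernel learning. Both they and \cite{YLKMA} give lower bounds for block norms with identical spectra. These match the upper bounds up to a factor depending on the exponent, and their proofs use the block structure. Localized Gaussian widths of $\ell_p$ balls, which underlie our example, were computed in \cite{GLMP}.

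For general norms, the closest results we know concern Gaussian vectors. Li and Linde \cite{LL}, building on Pisier's $K$-convexity estimates \cite{PisBook}, bound the error of rank-$k$ approximation in terms of small ball probabilities, with a loss of $\log k$. Local widths are related to small ball probabilities by Mourtada \cite{Mou}, and to nearest-point maps by Pathak and Zhivotovskiy \cite{PZ}. Paouris and Pathak \cite{PP} and Bizeul \cite{Biz}, following \cite{EL,BK}, recently showed that every convex body in $\R^N$ has a linear image whose mean width is at most $C\sqrt{\log N}$ times its volume radius. Our problem differs in three respects: the process is a Bernoulli process, the hypothesis concerns a single radius, and the loss has to be dimension-free and smaller than the square root of a logarithm.

Several ideas in our proof have earlier sources. Shrinking a body until no direction is influential is the idea behind Bobkov's position \cite{Bob,PP}. Averaging random covariances over independent copies is used for central limit theorems in \cite{EMZ}. Appendix~\ref{app:B} uses a variant of the feedback code of Schalkwijk and Kailath \cite{SK}, and a covering argument of the kind found in \cite{LPT}. The deepest result we quote is the theorem of Bednorz and Lata{\l}a \cite{BL}.

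\subsection{Basic Assumptions \& Notation}

A hypothesis is a vector $\boldsymbol f=(f_1,\dots,f_T)$ of functions. Fix a sample $(X_t^i)_{t\le T,i\le n}$, put $N=nT$, and let
\[
K:=\big\{N^{-1/2}(f_t(X_t^i))_{t,i}:\boldsymbol f\in\F\big\}\subset\R^N .
\]
We assume that $K$ is a \emph{body}, by which we mean a nonempty compact convex set with $K=-K$. Its interior may be empty. All norm balls considered in \cite{YLKMA} satisfy this assumption.

We write $|\cdot|$ for the Euclidean norm and $B_2$ for its unit ball. The vectors $\sigma$ and $g$ have independent Rademacher and standard Gaussian coordinates, respectively. We set $\|x\|_K:=\sup_{v\in K}\langle v,x\rangle$ and $b(K):=\E\|\sigma\|_K$. The empirical multi-task LRC is then
\[
\hR(\F,r):=\E_\sigma\sup_{\boldsymbol f\in\F,\ P_n\boldsymbol f^2\le r}\frac1{nT}\sum_{t,i}\sigma_t^if_t(X_t^i)=\frac{b(K\cap\sqrt rB_2)}{\sqrt N},
\]
where $P_n\boldsymbol f^2=N^{-1}\sum_{t,i}f_t(X_t^i)^2$. For a subspace $E$, the orthogonal projections onto $E$ and $E^\perp$ are $\Pi_E$ and $Q_E$. The $i$th row of a matrix $M$ is $M_i$, and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

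\section{A Comparison Inequality for Rademacher Averages}\label{sec:comparison}

Suppose that a bounded random vector becomes small in some norm after a Lipschitz correction. The following theorem says that the correction can be dropped at a modest cost, provided its variance is small in every direction. Let $\psi(x)=\max(-1,\min(x,1))$ act coordinatewise, and put $\xi:=\psi(g)$.

\begin{theorem}[Comparison inequality]\label{thm:comp}
There is an absolute constant $\epsilon_0\in(0,1/4)$ with the following property. Let $\|\cdot\|$ be a seminorm on $\R^N$, and let $a:\R^N\to\R^N$ be odd and $1$-Lipschitz for the Euclidean distance. Put $A:=\E\,a(\xi)a(\xi)^\top$, and suppose that
\[
\E\|\xi-a(\xi)\|\le L,\qquad A\preceq\epsilon I,\qquad\tr A\le\epsilon d
\]
for some $0<\epsilon\le\epsilon_0$ and $d>0$. Then there is a seminorm $p$ such that
\[
\|x\|\le CL\|x\|_\infty+p(x)\quad\text{for all }x,\qquad \E p(g)\le CL\sqrt{1+\frac{\log(1+d)}{\log(1/\epsilon)}}.
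\]
In particular, $\E\|\sigma\|$ satisfies the same bound as $\E p(g)$, with a larger constant.
\end{theorem}

The proof is in Appendix~\ref{app:A}.

\begin{remark}
The comparison inequalities of \cite{BK,PP} are proved by stochastic localization, and lose $\sqrt{\log N}$ on a general norm. We instead average independent copies and use a matrix Chernoff bound. The Poisson regime of that bound supplies the denominator $\log(1/\epsilon)$, which becomes the $\log\log h$ in \eqref{eq:headline}.
\end{remark}

\section{Lower Bounds on the LRC of Norm Regularized MTL Models}\label{sec:lower}

\subsection{Preliminaries}

\begin{definition}[Optimal truncation bound]\label{def:T}
With the minimum taken over all subspaces $E\subset\R^N$, let
\[
\hT(\F,r):=\min_E\left\{\sqrt{\frac{r\dim E}{nT}}+\frac{b(Q_EK)}{\sqrt{nT}}\right\}.
\]
\end{definition}

Since $\langle v,\sigma\rangle\le|v||\Pi_E\sigma|+\langle Q_Ev,\sigma\rangle$ and $\E|\Pi_E\sigma|^2=\dim E$, we have $\hR\le\hT$. The empirical version of \eqref{eq:source} corresponds to the subspace spanned by the leading eigenvectors of the tasks' Gram matrices.

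Call a body $K$ \emph{$h$-local} if $b(K\cap h^{-1/2}B_2)\le1$. Such a body comes with a natural Lipschitz correction.

\begin{lemma}\label{lem:near}
Let $K$ be $h$-local, and let $a(x)$ be the point of $hK$ nearest to $x$. Then $a$ is odd and $1$-Lipschitz. If $\zeta$ has independent symmetric coordinates in $[-1,1]$, then
\[
\E\|\zeta-a(\zeta)\|_K\le3,\qquad\E|a(\zeta)|^2\le3h .
\]
\end{lemma}

\begin{proof}
The first claim is standard. Write $a=a(x)$, and let $Z=\|x\|_{K\cap h^{-1/2}B_2}$. The nearest point maximizes $\langle\cdot,x-a\rangle$ over $hK$, and $a/\max(h,\sqrt h|a|)$ belongs to $K\cap h^{-1/2}B_2$. Hence
\[
h\|x-a\|_K+|a|^2=\langle a,x\rangle\le\max(h,\sqrt h|a|)\,Z .
\]
If $|a|>\sqrt h$, this gives $|a|\le\sqrt hZ$. The right-hand side is therefore at most $h(1+Z^2)$ in all cases. For $x=\zeta$ we have $\E Z^2\le2$, by (F1) and (F2) of Appendix~\ref{app:A}.
\end{proof}

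The covariance of $a(\xi)$ has few large eigenvalues, but we cannot simply project their eigenvectors away, because a projection may increase $\|\xi-a(\xi)\|_K$. We have to deform $K$ and recompute $a$. The next result shows that the deformed body stays local. Its cost involves the \emph{sixth} powers of the row norms, so a perturbation with short rows costs much less than its rank.

\begin{proposition}[Stability under linear maps]\label{prop:stable}
There is an absolute constant $C_2\ge1$ with the following property. Let $K$ be $h$-local with $h\ge1/2$. Let $S=D-G$, where $D$ is diagonal, $\|D\|_\op\le1$ and $\|G\|_\op\le1$. If $h_1\ge h\lambda(h)+\sum_i|G_i|^6$, then
\[
b(S^\top K\cap h_1^{-1/2}B_2)\le C_2 .
\]
Equivalently, $S^\top K/C_2$ is $(C_2^2h_1)$-local.
\end{proposition}

Our last tool handles the $\ell_\infty$ term of Theorem~\ref{thm:comp}.

\begin{lemma}\label{lem:flat}
Let $0<\epsilon<1$. Every subspace $E_1\subset\R^N$ of dimension $k$ lies in a subspace $E$ with
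\[
\dim E\le2k/\epsilon^2,\qquad\E\|Q_E\sigma\|_\infty\le1+C\sqrt{\epsilon\log(e+k/\epsilon)} .
\]
\end{lemma}

Proposition~\ref{prop:stable} and Lemma~\ref{lem:flat} are proved in Appendix~\ref{app:B}.

\subsection{General Lower Bound on the LRC}

\begin{theorem}[Trade-off between head and tail]\label{thm:main}
Let $K\subset\R^N$ be a body and $\rho>0$. Put $L=b(K\cap\rho B_2)$ and $h=L^2/\rho^2$. For every $\Gamma\ge e$ there is a subspace $E$ with
\[
\dim E\le C\,\Gamma\,h\,\lambda(h),\qquad b(Q_EK)\le CL\sqrt{1+\frac{\log(e+h)}{\log\Gamma}} .
\]
\end{theorem}

\begin{proof}
If $K$ contains a vector of length $\rho$, then $L\ge\rho/\sqrt2$ by (F1). So if $h<1/2$, then $K\subset\rho B_2$ and $E=\{0\}$ works. Assume $h\ge1/2$, and rescale $K$ and $\rho$ so that $L=1$. Then $K$ is $h$-local. Put
\[
\lambda=\lambda(h),\qquad\epsilon=\frac{\epsilon_0}2\Gamma^{-2/7},\qquad\ell=\sqrt{\frac{\epsilon}{6C_2^2}},\qquad\Theta=\sqrt{1+\frac{\log(e+h)}{\log\Gamma}} .
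\]

\textbf{Step 1. A family of deformations.} Let $\mathcal M$ be the compact convex set of symmetric matrices with $0\preceq M\preceq I$. For $M\in\mathcal M$, let $D$ be diagonal with entries $D_{ii}=\sqrt\ell/\max(\sqrt\ell,|M_i|)$, and put
\[
S=D(I-M),\qquad K_M=S^\top K/C_2,\qquad h_M=C_2^2(h\lambda+\ell^2\tr M).
\]
The rows of $G=DM$ satisfy $|G_i|=\min(\sqrt\ell,|M_i|)$, so $\sum_i|G_i|^6\le\ell^2\tr M^2\le\ell^2\tr M$. By Proposition~\ref{prop:stable}, $K_M$ is $h_M$-local. Let $a_M$ be the nearest-point map onto $h_MK_M$, and let $A(M)=\E\,a_M(\xi)a_M(\xi)^\top$. Lemma~\ref{lem:near} gives
\begin{equation}\label{eq:trace}
\E\|\xi-a_M(\xi)\|_{K_M}\le3,\qquad\tr A(M)\le3C_2^2h\lambda+\frac\epsilon2\tr M .
\end{equation}

\textbf{Step 2. A deformation with no influential direction.} The body $h_MK_M$ depends continuously on $M$ in the Hausdorff metric. Hence $a_M(x)$ is continuous in $M$. Since $|a_M(x)|\le|x|$, so is $A(M)$. Let $\chi$ equal $0$ on $[0,\epsilon]$, equal $1$ on $[2\epsilon,\infty)$, and be linear in between. Applying $\chi$ to eigenvalues defines a continuous map $M\mapsto\chi(A(M))$ of $\mathcal M$ into itself. By Brouwer's theorem it has a fixed point. From now on $M$ is this fixed point, $A=A(M)$ and $k=\rank M$.

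Suppose $u$ were an eigenvector of $A$ with eigenvalue at least $2\epsilon$. Then $Mu=u$, so $Su=0$ and $K_M\subset u^\perp$. This forces $Au=0$, a contradiction. Thus $A\preceq2\epsilon I$. Next, $k$ is the number of eigenvalues of $A$ above $\epsilon$, so $\epsilon\tr M\le\epsilon k\le\tr A$. Inserting this into \eqref{eq:trace}, we obtain
\[
\epsilon k\le\tr A\le6C_2^2h\lambda .
\]
Apply Theorem~\ref{thm:comp} to the seminorm $\|x\|_{K_M}=\|Sx\|_K/C_2$, with $2\epsilon$ in place of $\epsilon$ and $d=3C_2^2h\lambda/\epsilon$. We have $\log(1+d)\le C\log(e+h)+\log(1/\epsilon)$, while $\log(1/(2\epsilon))$ is at least both $\frac12\log(1/\epsilon)$ and $\frac27\log\Gamma$. So there is a seminorm $p$ with
\begin{equation}\label{eq:Sx}
\|Sx\|_K\le C\|x\|_\infty+p(x)\quad\text{for all }x,\qquad\E p(g)\le C\Theta .
\end{equation}

\textbf{Step 3. Passing to a projection.} At most $k/\ell$ indices have $D_{ii}<1$, because $\sum_i|M_i|^2\le k$. Let $E_1$ be spanned by the corresponding coordinate vectors and the range of $M$. Then $Sx=x$ on $E_1^\perp$, and $\dim E_1\le k+k/\ell\le Ch\lambda\epsilon^{-3/2}$. Lemma~\ref{lem:flat} gives $E\supset E_1$ with $\dim E\le Ch\lambda\epsilon^{-7/2}\le C\Gamma h\lambda$ and
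\[
\E\|Q_E\sigma\|_\infty\le1+C\sqrt{\epsilon\log(e+h)+\epsilon\log(1/\epsilon)}\le C\Theta .
\]
The last inequality uses $\epsilon\le1/\log(1/\epsilon)$. Since $SQ_E=Q_E$, we conclude from \eqref{eq:Sx} and (F3) that
\[
b(Q_EK)=\E\|SQ_E\sigma\|_K\le C\,\E\|Q_E\sigma\|_\infty+\sqrt{\pi/2}\,\E p(g)\le C\Theta.\qedhere
\]
\end{proof}

Take $\Gamma=e^{1+\lambda(h)/4}$ and note that $\omega(h)^2=e^{\lambda(h)}/\lambda(h)$. Theorem~\ref{thm:main} then provides a subspace with
\begin{equation}\label{eq:balanced}
\dim E\le C\omega(h)\,h,\qquad b(Q_EK)\le C\omega(h)\,L .
\end{equation}

\begin{corollary}[Lower bound]\label{cor:lower}
For every symmetric convex class as in Section~1.4, every sample and every $r>0$, with $h$ as in \eqref{eq:omega},
\[
\frac{c}{\omega(h)}\,\hT(\F,r)\le\hR(\F,r)\le\hT(\F,r).
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:balanced} with $\rho=\sqrt r$. The head satisfies $\rho\sqrt{\dim E}\le C\sqrt{\omega(h)}L$, and $\omega\ge1$.
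\end{proof}

\subsection{Fixed Points}

The excess risk bounds of \cite{BBM,YLKMA} depend on the LRC through a fixed point. If $K\ne\{0\}$, both $\hR(\F,\cdot)$ and $\hT(\F,\cdot)$ are positive sub-root functions: they are non-decreasing, and non-increasing after division by $\sqrt r$. Every positive multiple of either has a unique positive fixed point \cite[Lemma 3.2]{BBM}. Multiplying a sub-root function by $\omega$ can multiply its fixed point by $\omega^2$, but \eqref{eq:balanced} avoids this.

\begin{corollary}\label{cor:fixed}
Let $K\ne\{0\}$ and $B>0$. Let $\hat r$ and $\hat r_{\rm tr}$ be the positive fixed points of $B\hR(\F,\cdot)$ and $B\hT(\F,\cdot)$. Then
\[
\hat r\le\hat r_{\rm tr}\le C\,\omega\big(nT\hat r/B^2\big)\,\hat r .
\]
\end{corollary}

\begin{proof}
The first inequality follows from $\hR\le\hT$. At radius $\hat r$ we have $h=N\hat r/B^2$ and $L=\sqrt N\hat r/B$. For the subspace in \eqref{eq:balanced}, we have $\hat r_{\rm tr}\le B\sqrt{\hat r_{\rm tr}\dim E/N}+B\,b(Q_EK)/\sqrt N$. Therefore
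\[
\hat r_{\rm tr}\le\frac{B^2\dim E}N+\frac{2B\,b(Q_EK)}{\sqrt N}\le C\omega(h)\hat r.\qedhere
\]
\end{proof}

\section{A Matching Example: Group Norm Regularized MTL}\label{sec:example}

Take the one-dimensional feature map $\phi\equiv1$. The $L_{2,1}$ group-norm ball of radius $R$ becomes
\[
\F_1=\Big\{\boldsymbol f:\ f_t\equiv w_t,\ \sum_t|w_t|\le R\Big\}.
\]
Let $Y_t=n^{-1/2}\sum_i\sigma_t^i$ and $W=\E\|Y\|_\infty$. The global complexity of $\F_1$ is $\mathcal G:=RW/(T\sqrt n)$.

\begin{theorem}[Optimality]\label{thm:example}
Let $T\ge2$ and $n\ge\log T$.
\begin{enumerate}
\item For all $R,r>0$ we have $h\le T$ and $\hT(\F_1,r)=\min\{\sqrt{r/n},\mathcal G\}$.
\item If $R=T/(W\sqrt n)$, then $\hT(\F_1,1/n)\ge c\,\omega(T)\,\hR(\F_1,1/n)$. For $B=1$, also $\hat r_{\rm tr}\ge c\,\omega(T)\,\hat r$.
\item For all $R>0$ and $\Gamma\ge e$ there is a radius $r$ at which every $E$ with $\dim E\le\Gamma h$ satisfies
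\[
b(Q_EK)/\sqrt N\ge c\sqrt{\log T/\log\Gamma}\;\hR(\F_1,r).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use $c\sqrt{\log T}\le W\le\sqrt{2\log(2T)}$. The lower estimate follows from independence and the bound $\mathbb P(Y_1\ge cs)\ge ce^{-s^2/c}$, valid for $0<s\le\sqrt n$ \cite{MS}, at $s^2=c\log T$.

\textbf{Step 1. Controlling every tail.} Let $U:\R^T\to\R^N$ be the isometry that repeats each coordinate $n$ times and divides by $\sqrt n$. Then $K=\{Uw/\sqrt T:\|w\|_1\le R\}$, $Y=U^\top\sigma$ and $\E[\sigma\mid Y]=UY$. Fix $E$ and put $M=U^\top Q_EU$, so that $\tr M\ge T-\dim E$. By Jensen's inequality,
\[
\frac{b(Q_EK)}{\sqrt N}=\frac R{T\sqrt n}\E\|U^\top Q_E\sigma\|_\infty\ge\frac R{T\sqrt n}\E\|MY\|_\infty .
\]
The last expectation is unchanged if $M$ is conjugated by a signed permutation matrix. The average of all such conjugates is $(\tr M/T)I$, so convexity gives
\begin{equation}\label{eq:tail}
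b(Q_EK)/\sqrt N\ge(1-\dim E/T)\,\mathcal G .
\end{equation}
With $x=\min(1,\dim E/T)$, the truncation bound for $E$ is thus at least $x\sqrt{r/n}+(1-x)\mathcal G$. The choices $E=\{0\}$ and $E=U\R^T$ give the two endpoints. This proves the formula in part 1, and $\hR\le\sqrt{r/n}$ gives $h\le T$.

\textbf{Step 2. Controlling the LRC.} Clip the coordinates of $Y$ at level $s$. Pair the clipped part with $\|w\|_1\le R$, and the remainder with $|w|^2\le rT$. Hoeffding's inequality gives $\E(|Y_t|-s)_+^2\le4e^{-s^2/2}$, so
\begin{equation}\label{eq:local}
\hR(\F_1,r)\le\frac{Rs}{T\sqrt n}+2\sqrt{\frac rn}\,e^{-s^2/4}.
\end{equation}

In part 2 we have $\mathcal G=1/n$, so $\hat r_{\rm tr}=\hT(\F_1,1/n)=1/n$. Taking $s=2\sqrt{\log(e+W)}$ in \eqref{eq:local} yields
\[
\hR(\F_1,1/n)\le\frac{2\sqrt{\log(e+W)}+2}{Wn}\le\frac C{\omega(T)\,n}.
\]
Since $\hat r\le1/n$, we also have $\hat r=\hR(\F_1,\hat r)\le\hR(\F_1,1/n)$. This proves part 2.

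For part 3, take $\theta=32\Gamma$, $\sqrt r=\theta R/T$ and $s=2\sqrt{\log\theta}$. Then $\hR(\F_1,r)\le4\sqrt{\log\theta}\,R/(T\sqrt n)$, so $h\le16T\log\theta/\theta^2$ and $\Gamma h\le T/2$. By \eqref{eq:tail}, the tail is at least $\mathcal G/2\ge W\,\hR(\F_1,r)/(8\sqrt{\log\theta})$.
\end{proof}

Corollary~\ref{cor:lower} and part 2 with $T=\lfloor H\rfloor$ prove \eqref{eq:headline}. Taking $n=T^2$ shows that the order $\omega(nT)$ is attained as well, by a uniformly bounded class. Part 3 shows that the whole trade-off in Theorem~\ref{thm:main} is optimal, apart from the factor $\lambda(h)$ in the dimension.

\section{Discussion}\label{sec:discussion}

\subsection{Data-Dependent vs.\ Distribution-Dependent Bounds}

The distribution-dependent LRC $\Rad(\F,r)$ uses the constraint $P\boldsymbol f^2:=T^{-1}\sum_t\E f_t(X_t)^2\le r$ and averages over the sample, which is independent across tasks and i.i.d.\ within each. Write $\Rad(\F)$ for its global version. Because Theorem~\ref{thm:main} is dimension-free, it passes to the limit $n\to\infty$ with $T$ fixed.

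\begin{corollary}\label{cor:pop}
Let $\F\ne\{0\}$ be a body in a finite-dimensional space $\mathcal V$ of hypotheses with Euclidean norm $(P\boldsymbol f^2)^{1/2}$, and fix $r>0$. Then $h=\lim_nnT\,\Rad(\F,r)^2/r$ exists. There is a subspace $E\subset\mathcal V$, independent of $n$ and of the sample, such that for all sufficiently large $n$
\[
\Rad(\F,r)\ge\frac c{\omega(h)}\left(\sqrt{\frac{r\dim E}{nT}}+\Rad(Q_E\F)\right).
\]
\end{corollary}

The proof is in Appendix~\ref{app:C}. For the class $\F_1$, the empirical and distribution-dependent quantities coincide, so Theorem~\ref{thm:example} applies to \eqref{eq:source} itself.

\subsection{Comparisons to Related Works}

Our results separate two sources of slack in \cite{YLKMA}. The first is the restriction to task-wise eigenspaces, which can cost a power of $T$. For example, let $\phi\equiv1$ and $w_1=\dots=w_T\in[-R,R]$. This is the limit of a graph regularizer with large edge weights. Here $\hR(\F,r)\le\sqrt{r/(nT)}$. A task-wise head that omits a task leaves a tail of at least $R/(T\sqrt{2n})$. So for $R\ge T\sqrt{2r}$, every task-wise bound is at least $\sqrt{r/n}$, a loss of $\sqrt T$. Corollary~\ref{cor:lower} shows that, for every norm, a better head reduces any such loss to $O(\omega(h))$.

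The second source is truncation itself. Theorem~\ref{thm:example} shows that no choice of head, and no sharpening of the Khintchine and Rosenthal inequalities used in \cite{KB,YLKMA}, makes their argument tight for the $L_{2,1}$ norm.

Our results have three limitations. The head comes from Brouwer's theorem, and we give no efficient way to find it. At finite $n$ it depends on the sample. Finally, the lower bounds concern the LRC and its fixed point, and the excess risk of a particular algorithm may be smaller.

\appendix
\section*{Appendices}

\section{Proof of the result in Section~\ref{sec:comparison}}\label{app:A}

We use the following facts, in which $p$ is any seminorm.
\begin{itemize}
\item[(F1)] $\E p(\sigma)^2\le2(\E p(\sigma))^2$ \cite{LO}.
\item[(F2)] If $\zeta$ has independent symmetric coordinates in $[-1,1]$, there is a coupling with $\E[\sigma\mid\zeta]=\zeta$: draw each sign with mean $\zeta_i$. Hence $\E p(\zeta)^j\le\E p(\sigma)^j$ for $j=1,2$.
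\item[(F3)] For a centered Gaussian vector $y$, the quantity $\E p(y)$ is monotone in the covariance of $y$. Also $\E[g\mid\sign g]=\sqrt{2/\pi}\sign g$. Hence $\E p(Q_E\sigma)\le\sqrt{\pi/2}\,\E p(g)$.
\item[(F4)] (Bonami \cite{Bon}.) Let $\mathcal N_\theta$ multiply the degree-$j$ Walsh component of a function of independent signs by $\theta^j$. Then $\|\mathcal N_\theta f\|_{L_q}\le\|f\|_{L_2}$ for $q\ge2$ and $0\le\theta\le(q-1)^{-1/2}$. The operator $\mathcal N_\theta$ is an average over random sign flips.
\item[(F5)] (Maurey--Pisier \cite{Pis}.) If $F$ is a smooth Lipschitz map between Euclidean spaces with Jacobian $\nabla F$, and $g'$ is an independent copy of $g$, then $\E p(F(g)-\E F(g))\le\frac\pi2\E p(\nabla F(g)g')$.
\item[(F6)] (Tropp \cite[Lemma 3.4]{Tro}.) Independent bounded symmetric random matrices $X_j$ satisfy $\E\tr\exp(\sum_jX_j)\le\tr\exp(\sum_j\log\E e^{X_j})$.
\item[(F7)] (Bednorz--Lata{\l}a \cite{BL}.) There is an absolute constant $C_1$ such that every body $K$ satisfies $K\subset K'+K''$ for some sets with $\sup_{v\in K'}\|v\|_1\le C_1b(K)$ and $\E\sup_{v\in K''}\langle v,g\rangle\le C_1b(K)$. Since $K=(K-K)/2$, both sets may be taken symmetric.
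\end{itemize}

\subsection*{Proof of Theorem~\ref{thm:comp}}

We bound the norm of an average of $m$ sign vectors by $CL$ plus half of itself. Put $\theta=\log(1/\epsilon)$ and $m=\lceil\kappa\log(1+d)/\theta\rceil$, where the absolute constant $\kappa\ge4$ is chosen at the end.

\textbf{Step 1. Averaging independent copies.} Let $g^j,\tilde g^j$, $j\le m$, be independent standard Gaussian vectors, and put
\[
\xi^j=\psi\Big(\frac{g^j+\tilde g^j}{\sqrt2}\Big),\qquad\sigma^j=\sign g^j,\qquad\bs=\frac1m\sum_j\sigma^j,\qquad V=\E\|\bs\| .
\]
Each $\xi^j$ has the law of $\xi$, and $\E[\xi^j\mid\sigma^j]=c_0\sigma^j$ for an absolute constant $c_0>0$. By exchangeability, $\E[\xi^j\mid\bs]=c_0\bs$, and $Z:=\E[a(\xi^j)\mid\bs]$ does not depend on $j$. Jensen's inequality gives
\begin{equation}\label{eq:self}
c_0V\le L+\E\|Z\| .
\end{equation}
Write $\|\cdot\|=\|\cdot\|_K$ for a body $K$. Apply (F7) to $\tilde K=\{(v,\dots,v)/m:v\in K\}\subset\R^{mN}$, for which $b(\tilde K)=V$, and let $p(x)=\sup_{u\in K''}\langle u,(x,\dots,x)\rangle$. The vector $(g,\dots,g)$ has covariance at most $mI$, so
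\begin{equation}\label{eq:BL}
\|x\|\le C_1V\|x\|_\infty+p(x),\qquad\E p(g)\le C_1V\sqrt m .
\end{equation}
It remains to prove that $V\le CL$.

\textbf{Step 2. Controlling $\|Z\|_\infty$.} Let $\alpha$ be the vector of multilinear polynomials with $\alpha(\sigma^1)=\E[a(\xi^1)\mid\sigma^1]$. Given $\bs$, the coordinates of $\sigma^1$ are independent with means $\bs_i$. Thus $Z=\alpha(\bs)$. As a function of all $mN$ signs, $\alpha_i(\bs)$ is the image of $\alpha_i(\sqrt m\,\bs)$ under $\mathcal N_{1/\sqrt m}$. The coordinates of $\sqrt m\,\bs$ are independent, centered and of unit variance, so
\[
\E\alpha_i(\sqrt m\,\bs)^2=\E\alpha_i(\sigma^1)^2\le A_{ii}.
\]
By (F4) with $q=m+1$, and since $q\ge4\log(1+d)/\theta$,
\begin{equation}\label{eq:inf}
\E\|Z\|_\infty\le\Big(\sum_iA_{ii}^{q/2}\Big)^{1/q}\le\sqrt\epsilon\,d^{1/q}\le\epsilon^{1/4}.
\end{equation}

\textbf{Step 3. Controlling $p(Z)$.} Let $f(x)=\E\,a(\psi((x+g)/\sqrt2))$. This map is odd, smooth and $1$-Lipschitz, and $Z=\E[m^{-1}\sum_jf(g^j)\mid\bs]$. Put $X_j=\nabla f(g^j)\nabla f(g^j)^\top$, so that $0\preceq X_j\preceq I$.

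For $u\in\R^N$, let $\sum_k\varphi_k$ be the Hermite expansion of $\langle u,a\circ\psi\rangle$. Then $\langle u,f\rangle=\sum_k2^{-k/2}\varphi_k$, and
\[
u^\top(\E X_1)u=\sum_kk2^{-k}\|\varphi_k\|_{L_2}^2\le u^\top Au .
\]
Thus $\Sigma:=\E X_1/\epsilon$ satisfies $0\preceq\Sigma\preceq I$ and $\tr\Sigma\le d$. Since $e^{\theta x}\le1+x/\epsilon$ on $[0,1]$, we have $\E e^{\theta X_1}\preceq I+\Sigma$. By (F6),
\[
\E\tr\big(e^{\theta\sum_jX_j}-I\big)\le\tr\big((I+\Sigma)^m-I\big)\le2^md .
\]
The matrix on the left is positive semidefinite. Jensen's inequality therefore yields
\[
\frac1m\E\Big\|\sum_jX_j\Big\|_\op\le\frac{\log(1+2^md)}{m\theta}\le\frac1\theta+\frac1\kappa .
\]
Now apply (F5) to $F(g^1,\dots,g^m)=m^{-1}\sum_jf(g^j)$, which has mean zero. Given $g^1,\dots,g^m$, the vector $\nabla F\,g'$ is Gaussian with covariance $m^{-2}\sum_jX_j$. By (F3) and \eqref{eq:BL},
\begin{equation}\label{eq:pZ}
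\E p(Z)\le\frac\pi{2m}\,\E\Big\|\sum_jX_j\Big\|_\op^{1/2}\,\E p(g)\le\frac\pi2C_1V\sqrt{\frac1\theta+\frac1\kappa}.
\end{equation}

\textbf{Step 4. Conclusion.} Choose $\kappa$ large and $\epsilon_0$ small, depending only on $c_0$ and $C_1$. Then \eqref{eq:BL}, \eqref{eq:inf} and \eqref{eq:pZ} give $\E\|Z\|\le c_0V/2$. By \eqref{eq:self}, $V\le2L/c_0$, and the theorem follows from \eqref{eq:BL}. Its last sentence follows from (F3). \qed

\section{Proofs of the results in Section~\ref{sec:lower}}\label{app:B}

We first bound the information that passes through a channel with bounded noise. Let $s(y)=\cos(\pi y/2)\mathbf 1_{\{|y|\le1\}}$, so that $s^2$ is a probability density, and let $\nu_x(y)=s(y-x)^2$. We write $\KL$ for relative entropy.

\begin{lemma}\label{lem:channel}
For every real random variable $X\in L_4$ there is a probability density $\mu$ such that $\E\KL(\nu_X\|\mu)\le C\|X\|_{L_4}^2$.
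\end{lemma}

\begin{proof}
Let $\tau=\|X\|_{L_4}$, which we may assume positive. Put $w(y)=\frac12(1+|y|)^{-2}$, $\tilde\mu=s^2+\tau^2w$ and $\mu=\tilde\mu/(1+\tau^2)$. From $\log u\le u-1$ we get
\[
\KL(\nu_x\|\mu)\le\tau^2+\int\nu_x\frac{\nu_x-\tilde\mu}{\tilde\mu}=\int\frac{(\nu_x-\tilde\mu)^2}{\tilde\mu}\le2\tau^2+2\int\frac{(\nu_x-s^2)^2}{\tilde\mu}.
\]
Let $\delta=s(\cdot-x)-s$. Then $(\nu_x-s^2)^2\le8s^2\delta^2+2\delta^4$ and $|\delta|\le\min(2|x|,1)$. The support of $\delta$ has measure at most $4$, and $1/w\le2(2+|x|)^2$ on it. The last integral is therefore at most
\[
8\int\delta^2+\frac2{\tau^2}\int\frac{\delta^4}w\le C\Big(x^2+\frac{x^4}{\tau^2}\Big).
\]
Set $x=X$ and take expectations.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:stable}}

We first pass to a section $K_1$ of $K$. We then construct a message that reveals little about $\sigma$, but determines $S\sigma$ up to a constant error in $\|\cdot\|_{K_1}$. Put $\rho_1=h_1^{-1/2}$.

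\textbf{Step 1. A section of moderate complexity.} Let $a$ be as in Lemma~\ref{lem:near}. Let $E_0$ be spanned by the eigenvectors of $\E\,a(\xi)a(\xi)^\top$ with eigenvalue above $\epsilon_0$. Then $k_0:=\dim E_0\le3h/\epsilon_0$. Put $K_1=K\cap E_0^\perp$. We have $\|\xi-Q_{E_0}a(\xi)\|_{K_1}\le\|\xi-a(\xi)\|_K$. Theorem~\ref{thm:comp}, applied to $Q_{E_0}a$ with $\epsilon=\epsilon_0$ and $d=3h/\epsilon_0$, gives $b(K_1)\le C\sqrt{\log(e+h)}$. With $J=\lceil\lambda(h)\rceil$, it follows that
\begin{equation}\label{eq:J}
2^{-J}b(K_1)\le C .
\end{equation}

\textbf{Step 2. Splitting $S\sigma$.} Say that a random vector $y$ has a \emph{$(u,v)$-split} if $y=\beta+\alpha$ with
\[
\E\|\beta\|_K\le u,\qquad\sum_i\|\alpha_i\|_{L_4}^2\le v .
\]
By Jensen's inequality, every conditional expectation of $y$ then has a $(u,v)$-split. Conditioning on $y$ shows that $\alpha$ and $\beta$ may be taken to be functions of $y$. So the property depends only on the law of $y$.

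Apply $2\mathcal N_{1/2}$ to the identity $\sigma=(\sigma-a(\sigma))+a(\sigma)$. By Lemma~\ref{lem:near} and (F4), $\sigma$ has a $(6,12h)$-split. By (F2), so does every vector with independent symmetric coordinates in $[-1,1]$, in particular $D\sigma$.

To split $G\sigma$, put $y=Gg/2$ and $t_i=|G_i|/2\le1/2$. With $g'$ an independent copy of $g$, the vector $g''=y+(I-GG^\top/4)^{1/2}g'$ is standard Gaussian. If $\Phi$ is the normal distribution function, then
\[
\E[\sign g_i''\mid g]=2\Phi\Big(\frac{y_i}{\sqrt{1-t_i^2}}\Big)-1=\sqrt{\frac2\pi}\,y_i+\eta_i,\qquad|\eta_i|\le C(t_i^2|y_i|+|y_i|^3).
\]
As $y_i$ has variance $t_i^2$, we get $\|\eta_i\|_{L_4}\le Ct_i^3$. The vector $\E[\sign g''\mid g]$ has a $(6,12h)$-split, so $Gg$ has a $(C,Ch_1)$-split. Conditioning on $\sign g$ gives the same for $G\sigma$. Consequently $S\sigma$ has a $(C,Ch_1)$-split $S\sigma=\beta^0+\alpha^0$ into functions of $\sigma$.

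\textbf{Step 3. Describing $S\sigma$ with little information.} Let $\zeta^1,\dots,\zeta^J$ be independent of each other and of $\sigma$, with i.i.d.\ coordinates of density $s^2$. Let $\zeta^j=\beta^j+\alpha^j$ be a $(6,12h)$-split into functions of $\zeta^j$. Define
\[
z^j=\alpha^{j-1}-\tfrac12\zeta^j\quad(1\le j\le J),\qquad z=(z^1,\dots,z^J).
\]
Induction on $J$ gives
\[
S\sigma-\sum_{j=1}^J2^{1-j}z^j=\sum_{j=0}^{J-1}2^{-j}\beta^j+2^{-J}\zeta^J .
\]
By \eqref{eq:J} and (F2), the right-hand side has expected $\|\cdot\|_{K_1}$-seminorm at most $C$. Subtracting its conditional expectation given $z$, we find
\begin{equation}\label{eq:resid}
\E\big\|S(\sigma-\E[\sigma\mid z])\big\|_{K_1}\le C .
\end{equation}

The variables $\sigma,z^1,\dots,z^{j-1}$ successively determine $\zeta^1,\dots,\zeta^{j-1}$, and hence $\alpha^{j-1}$. They are independent of $\zeta^j$. Given them, the coordinates of $2z^j$ are therefore independent with densities $\nu_{2\alpha_i^{j-1}}$. Let $\mu_{ij}$ be the density that Lemma~\ref{lem:channel} assigns to $2\alpha_i^{j-1}$. The mutual information $\mathcal I(\sigma;z)$ is at most the expected relative entropy of the law of $2z$ given $\sigma$ with respect to any fixed law. Using $\bigotimes_{i,j}\mu_{ij}$ and the chain rule,
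\[
\mathcal I(\sigma;z)\le C\sum_{j=1}^J\sum_i\|\alpha_i^{j-1}\|_{L_4}^2\le C(h_1+Jh)\le Ch_1 .
\]
A law on $\{-1,1\}^N$ with mean $x$ has relative entropy at least $|x|^2-\log\E e^{\langle x,\sigma\rangle}\ge|x|^2/2$ with respect to the uniform law. Thus $\E|\E[\sigma\mid z]|^2\le2\mathcal I(\sigma;z)\le Ch_1$.

If $v\in K_1$ and $|S^\top v|\le\rho_1$, then
\[
\langle S^\top v,\sigma\rangle\le\|S(\sigma-\E[\sigma\mid z])\|_{K_1}+\rho_1|\E[\sigma\mid z]|.
\]
Together with \eqref{eq:resid}, this proves
\begin{equation}\label{eq:section}
b(S^\top K_1\cap\rho_1B_2)\le C .
\end{equation}

\textbf{Step 4. Returning from $K_1$ to $K$.} Suppose first that $S$ is invertible. Put $K_2=S^\top K\cap\rho_1B_2$ and $F=S^\top E_0^\perp$. Then $F$ has codimension $k_0$, and $K_2\cap F$ is the set in \eqref{eq:section}. The body $Q_FK_2$ has dimension at most $k_0$. The volumetric bound therefore gives a set $\Lambda\subset K_2$ of at most $5^{k_0}$ points with $Q_FK_2\subset Q_F\Lambda+\frac12Q_FK_2$. It follows that
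\[
K_2\subset\Lambda+\tfrac12K_2+\tfrac52(K_2\cap F).
\]
By the sub-Gaussian maximal inequality,
\[
b(K_2)\le\rho_1\sqrt{2k_0\log5}+\tfrac12b(K_2)+\tfrac52b(K_2\cap F).
\]
Since $k_0\le Ch_1$, we obtain $b(K_2)\le C_2$.

If $S$ is singular, consider $S_u=(1-u)S+uI$. It satisfies the hypotheses with the same $h_1$, and it is invertible for all but finitely many $u\in(0,1)$. As $u\to0$, we have $S_u^\top v\to S^\top v$ uniformly on $K$. Since $K$ is convex and contains $0$,
\[
b(S^\top K\cap\rho_1B_2)\le(1+o(1))\,b(S_u^\top K\cap\rho_1B_2)+o(1),
\]
and the bound passes to the limit. \qed

\subsection*{Proof of Lemma~\ref{lem:flat}}

Assume $k\ge1$, and let the columns of $U$ be an orthonormal basis of $E_1$. The set $\mathcal J=\{i:|U_i|>\epsilon\}$ has at most $k/\epsilon^2$ elements. Let $F_0$ be the coordinate subspace it spans, and put $V=Q_{F_0}U$. Let $F_1\subset F_0^\perp$ be spanned by the left singular vectors of $V$ with singular value at least $\sqrt\epsilon$. Then $\Pi_{F_1}\preceq VV^\top/\epsilon$. So the diagonal entries of $\Pi_{F_1}$ are at most $\epsilon$, and its rows have length at most $\sqrt\epsilon$.

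Let $F=F_0\oplus F_1$. We have $\|Q_FU\|_\op=\|Q_{F_1}V\|_\op\le\sqrt\epsilon<1$. Hence $E_1\cap F^\perp=\{0\}$ and $\dim(F\cap E_1^\perp)=\dim F-k$. Put $E=E_1\oplus(F\cap E_1^\perp)$. Then $\dim E=\dim F\le2k/\epsilon^2$. Because the two dimensions agree,
\[
\|\Pi_E-\Pi_F\|_\op=\|Q_F\Pi_E\|_\op\le\sqrt\epsilon .
\]
The matrix $\Delta=\Pi_E-\Pi_{F_0}=\Pi_{F_1}+(\Pi_E-\Pi_F)$ thus satisfies $|\Delta_i|\le2\sqrt\epsilon$ and $\sum_i|\Delta_i|^2\le2\dim E$. For $q\ge2$, Khintchine's inequality gives
\[
\E\|\Delta\sigma\|_\infty\le\sqrt q\Big(\sum_i|\Delta_i|^q\Big)^{1/q}\le2\sqrt{q\epsilon}\,(\dim E/\epsilon)^{1/q}.
\]
Take $q=2+\log(\dim E/\epsilon)$, and use $Q_E=Q_{F_0}-\Delta$ together with $\|Q_{F_0}\sigma\|_\infty\le1$. \qed

\section{Proof of the result in Section~\ref{sec:discussion}}\label{app:C}

\subsection*{Proof of Corollary~\ref{cor:pop}}

Identify $\mathcal V$ with $\R^d$ and $\F$ with a body $K$. Define $y_n\in\R^d$ by $\langle\boldsymbol f,y_n\rangle=(nT)^{-1/2}\sum_{t,i}\sigma_t^if_t(X_t^i)$. This is a normalized sum of $n$ i.i.d.\ centered vectors, and its covariance is the identity. The central limit theorem and uniform integrability give
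\[
\sqrt{nT}\,\Rad(\F,r)\to L:=\E\|g\|_{K\cap\sqrt rB_2}>0,\qquad\sqrt{nT}\,\Rad(Q_E\F)\to\E\|Q_Eg\|_K .
\]
So $h=L^2/r$, and it suffices to prove \eqref{eq:balanced} with $g$ in place of $\sigma$.

Let $U_j:\R^d\to\R^{dj}$ repeat each coordinate $j$ times and divide by $\sqrt j$. Then $Y^j=U_j^\top\sigma$ converges in law to $g$, and $b(U_jK\cap\sqrt rB_2)\to L$. Apply \eqref{eq:balanced} to $U_jK$ to obtain a subspace $E_j$, and put $M^j=U_j^\top Q_{E_j}U_j$. Since $\E[\sigma\mid Y^j]=U_jY^j$, for large $j$ we have
\[
\E\|M^jY^j\|_K\le b(Q_{E_j}U_jK)\le C\omega(h)L,\qquad\rank(I-M^j)\le\dim E_j\le C\omega(h)h .
\]
Along a subsequence, $M^j$ converges to a symmetric matrix $M$ with $\E\|Mg\|_K\le C\omega(h)L$ and $\rank(I-M)\le C\omega(h)h$. Let $E$ be the range of $I-M$. Then $Q_E\preceq M^2$, and (F3) gives $\E\|Q_Eg\|_K\le\E\|Mg\|_K$. \qed

\begin{thebibliography}{99}\small
\bibitem{BBM} P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. \emph{Ann. Statist.} 33, 2005.
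\bibitem{BL} W. Bednorz and R. Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180, 2014.
\bibitem{Biz} P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.
\bibitem{BK} P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.
\bibitem{Bob} S. G. Bobkov. On Milman's ellipsoids and $M$-position of convex bodies. \emph{Contemp. Math.} 545, 2011.
\bibitem{Bon} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 1970.
\bibitem{EL} R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2014.
\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2020.
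\bibitem{GLMP} Y. Gordon, A. E. Litvak, S. Mendelson and A. Pajor. Gaussian averages of interpolated bodies and applications to approximate reconstruction. \emph{J. Approx. Theory} 149, 2007.
\bibitem{KB} M. Kloft and G. Blanchard. On the convergence rate of $\ell_p$-norm multiple kernel learning. \emph{J. Mach. Learn. Res.} 13, 2012.
\bibitem{Kol} V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Ann. Statist.} 34, 2006.
\bibitem{LO} R. Lata{\l}a and K. Oleszkiewicz. On the best constant in the Khinchin--Kahane inequality. \emph{Studia Math.} 109, 1994.
\bibitem{LL} W. V. Li and W. Linde. Approximation, metric entropy and small ball estimates for Gaussian measures. \emph{Ann. Probab.} 27, 1999.
\bibitem{LPT} A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann. Diameters of sections and coverings of convex bodies. \emph{J. Funct. Anal.} 231, 2006.
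\bibitem{Men} S. Mendelson. On the performance of kernel classes. \emph{J. Mach. Learn. Res.} 4, 2003.
\bibitem{MS} S. J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109, 1990.
\bibitem{Mou} J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.
\bibitem{PP} G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, 2026.
\bibitem{PZ} R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.
\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{PisBook} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
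\bibitem{SK} J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. \emph{IEEE Trans. Inform. Theory} 12, 1966.
\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{WFW} Y. Wei, B. Fang and M. J. Wainwright. From Gauss to Kolmogorov: localized measures of complexity for ellipses. arXiv:1803.07763, 2018.
\bibitem{YLKMA} N. Yousefi, Y. Lei, M. Kloft, M. Mollaghasemi and G. Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. \emph{J. Mach. Learn. Res.} 19, 2018. arXiv:1602.05916.
\end{thebibliography}

\end{document}
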